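# A Short Proof of Validity and Consistency for DUAL Two-sample and Independence Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The DUAL test of Zhou et al. whitens a vector of kernel $U$-statistics, keeps the coordinates whose signs agree with those found in training, and calibrates the result by a wild bootstrap. Its main theorem asserts finite-sample type-I error control and consistency against fixed alternatives. We give a short, self-contained proof that reads both claims off one order statistic. Few of the simulated statistics can exceed the threshold, which controls the level. Enough of them reach it to bound the threshold by a multiple of their average, which gives consistency. No exponential inequality, null limit or general theorem on permutation tests is used. The proof also shows that the sign assumption can be dropped when the training sample grows. For a frozen sign vector, an example shows that the assumption must refer to a nonzero coordinate.

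## 1 Introduction

The Maximum Mean Discrepancy (MMD) [2] and the Hilbert–Schmidt Independence Criterion (HSIC) [3] give nonparametric tests whose power depends on a kernel. Zhou et al. [1] combine several kernels through a Mahalanobis statistic, following [4], and add a selection step based on signs. Their Theorem 1 states that the resulting test, DUAL, has level $\alpha$ at every sample size and, under a sign assumption, power tending to one. This paper reproves that theorem.

**Related works.** The only earlier proof we know is in [1, Appendices B.1 and B.3]. For the level, it combines results on the wild bootstrap [5], random transformations [6] and exchangeable quantiles [7]. For the power, it uses Hoeffding's inequality for $U$-statistics [8], a covariance lemma, the limit of the bootstrap statistic under the null, and a general consistency lemma of Kim and Schrab [9].

The closest argument for another test is that of Rindt, Sejdinovic and Steinsaltz [11], who follow Hoeffding [10] in showing that the rescaled threshold vanishes while the statistic does not. They pass from one permuted statistic to the exact quantile, then to the exact $p$-value, and then to a Monte Carlo test with a fixed number of resamples. Moment bounds for permutation quantiles are developed in [12], and comparisons of exact and Monte Carlo quantiles in [13].

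**Motivations.** The threshold of DUAL is an order statistic of finitely many nonnegative numbers. It can therefore be bounded directly, on every sample path, without passing through an exact test or a null limit. A direct bound also supplies a step missing from [1], where the limit of the bootstrap statistic is derived under the null and then used under the alternative.

**Contributions.** We prove the theorem with a counting argument and two second-moment calculations. The limiting steps need only Markov's inequality and the continuous mapping theorem. The simplification comes from applying the idea of a moment bound [12] to the Monte Carlo list itself. One inequality, Eqn. (3), together with orthogonality of the bootstrap signs, replaces both the null-limit analysis and the consistency lemma. It treats fixed and growing numbers of resamples at once.

The other ingredients are known, and we include their short proofs. The identification of bootstrap signs with swaps is from [5]. The level argument is the standard one of [6, 7], and its compatibility with quantities computed from pooled data is used in [14]. Lemma 2 is a bounded version of the bootstrap law of large numbers [15], proved by counting index collisions as in [11].

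## 2 Preliminaries

The testing sample $W=(w_1,\dots,w_n)$ consists of $n\ge2$ i.i.d. *blocks*, and $N=\binom n2$. Kernels are measurable and positive semidefinite. A bounded kernel $\kappa$ with feature map $\phi$ is *characteristic* if the mean embedding $\mathbb P\mapsto\int\phi\,d\mathbb P$ is injective. We write $\|\cdot\|$ for Hilbert and operator norms, $\odot$ for the entrywise product, and $(\cdot)_+$ for the entrywise positive part.

In both testing problems, the core of the $U$-statistic in [1] can be written as
$$
h(w,\tilde w;\kappa)=\langle D(w),D(\tilde w)\rangle .
$$

**Two-sample Test with MMD.** A block is $w=(x,y)\sim\mathbb P\times\mathbb Q$, the null hypothesis $H_0$ is $\mathbb P=\mathbb Q$, and $D(w)=\phi(x)-\phi(y)$. To *swap* the block is to exchange $x$ and $y$.

**Independence Test with HSIC.** A block $w=(x_1,x_2,y_1,y_2)$ consists of two independent observations $(x_1,y_1),(x_2,y_2)\sim\mathbb U_{xy}$, and $H_0$ is $\mathbb U_{xy}=\mathbb U_x\times\mathbb U_y$. As in [1], the kernel is a product $\kappa=\gamma\otimes\ell$, and
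$$
D(w)=\tfrac12\big[\phi(x_1,y_1)+\phi(x_2,y_2)-\phi(x_1,y_2)-\phi(x_2,y_1)\big].
$$
To *swap* the block is to exchange $y_1$ and $y_2$.

**Swaps and Means.** Two facts follow from these formulas.

- **(P1)** Swapping a block negates $D$, and hence $h$. Under $H_0$, it preserves the law of the block.
- **(P2)** $\mathbb E D(w_1)$ is the difference of the embeddings of the two distributions being compared. So for characteristic $\kappa$, under the alternative $H_1$, we have $\mathbb E\,h(w_1,w_2;\kappa)=\|\mathbb E D(w_1)\|^2>0$.

The characteristic property enters only through (P2). For HSIC it would also suffice that $\gamma$ and $\ell$ each be bounded and characteristic, since HSIC then vanishes only under independence [16].

## 3 Motivation

Let $\mathcal T^0\ge0$ be an observed statistic, let $\mathcal T^1,\dots,\mathcal T^B\ge0$ be its bootstrap copies, and let $\alpha\in(0,1)$. The threshold used in [1] is
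$$
\hat\tau=\inf\Big\{\tau:\ \frac1{B+1}\sum_{b=0}^B\mathbb I[\mathcal T^b\le\tau]\ge1-\alpha\Big\}. \tag{1}
$$
Put $k=\lfloor\alpha(B+1)\rfloor$. The condition in (1) says that at most $k$ values exceed $\tau$. Thus $\hat\tau$ is the $(k+1)$-th largest value, counted with multiplicity.

**Few values exceed the threshold.** The level will follow from
$$
\sum_{b=0}^B\mathbb I[\mathcal T^b>\hat\tau]\le k. \tag{2}
$$

**Enough values reach the threshold.** At least $k+1$ values are $\ge\hat\tau$, and at least $k$ of these are bootstrap copies. The power will follow from the resulting bound
$$
k\,\hat\tau\le\sum_{b=1}^B\mathcal T^b. \tag{3}
$$

Both inequalities are deterministic and allow ties.

## 4 Two-sample and Independence Testing with DUAL

### 4.1 The Test

As in the analysis of [1], the kernel set $\mathcal K=\{\kappa_1,\dots,\kappa_c\}$ is fixed. Kernels learned on separate data are handled by conditioning on those data.

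**Multivariate $U$-Statistic.** Let $\mathbf h=(h(\cdot,\cdot;\kappa_1),\dots,h(\cdot,\cdot;\kappa_c))^T$. For $\epsilon\in\{\pm1\}^n$, define
$$
U(\epsilon)=\frac1N\sum_{i<j}\epsilon_i\epsilon_j\,\mathbf h(w_i,w_j),\qquad U=U(\mathbf 1),\qquad \mu=\mathbb E\,\mathbf h(w_1,w_2).
$$

**Null Covariance.** A simulated null sample $W'=(w'_1,\dots,w'_n)$ is drawn from $W$ with replacement, each entry of each block independently. For MMD, the entries come from the pool of all $2n$ observations. For HSIC, the $x$-entries come from the pool of the $2n$ observed $x$'s, and likewise for $y$. The corresponding population law of a block is
$$
\nu=\Big(\frac{\mathbb P+\mathbb Q}2\Big)^{\otimes2}\ \ \text{(MMD)},\qquad \nu=\mathbb U_x^{\otimes2}\otimes\mathbb U_y^{\otimes2}\ \ \text{(HSIC)}.
$$
With an optional fixed ridge $\lambda\ge0$, set
$$
\widehat\Sigma=\frac{n^2}{N^2}\sum_{i<j}(\mathbf h\mathbf h^T)(w'_i,w'_j)+\lambda I,\qquad
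\Sigma=2\iint\mathbf h\mathbf h^T\,d\nu\,d\nu+\lambda I .
$$
Let $A=\widehat\Sigma^{-1/2}$ be the symmetric inverse square root, denoted $\widehat L_{H_0}^{-1}$ in [1]. If $\widehat\Sigma$ is singular, use the pseudo-inverse.

**Selection and Wild Bootstrap.** Let $F\in\{\pm1\}^c$ be independent of $(W,W')$. In [1] it is the vector
$$
F=\operatorname{sgn}(A_{tr}U_{tr}), \tag{4}
$$
where $A_{tr}$ and $U_{tr}$ are computed as above from an independent training sample, and $\operatorname{sgn}(0)=1$. DUAL sums the squares of those whitened coordinates whose signs agree with $F$. Its statistics are therefore
$$
\mathcal T^0=S(\mathbf 1),\qquad \mathcal T^b=S(\epsilon^b),\qquad\text{where}\quad S(\epsilon)=n^2\big\|\big(F\odot AU(\epsilon)\big)_+\big\|^2 .
$$
Here $\epsilon^1,\dots,\epsilon^B$ are i.i.d. uniform on $\{\pm1\}^n$ and independent of $(W,W',F)$. The test rejects when $\mathcal T^0>\hat\tau$.

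### 4.2 Type-I Error and Power

When $\Sigma$ is positive definite, write $z=\Sigma^{-1/2}\mu$.

**Assumption 1.** The vector $F$ has the correct sign in at least one coordinate: $F_az_a>0$ for some $a$.

**Theorem 1.** *Let $\mathcal K$ consist of bounded characteristic kernels.*

*(i) Under $H_0$, we have $\Pr(\mathcal T^0>\hat\tau)\le\alpha$ for all $n\ge2$ and $B\ge1$.*

*(ii) Fix an alternative with $\Sigma$ positive definite, and let $B=B_n\ge1/\alpha-1$. Then $\Pr(\mathcal T^0>\hat\tau)\to1$ as $n\to\infty$ in each of the following cases:*

- *(a) $F$ is fixed and satisfies Assumption 1;*
- *(b) $F$ is given by (4), and the training sample size tends to infinity.*

Parts (i) and (ii)(a) are Theorem 1 of [1], with its implicit conventions written out as explained below. Part (ii)(b) needs no sign assumption. The proof is in Appendix A.

**Remark 1 (Hypotheses).** Positive definiteness of $\Sigma$ is already required by Assumption 1 of [1], which involves $\Sigma^{-1/2}$. The bound on $B$ is necessary: otherwise $k=0$, and by (2) the test never rejects.

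The sign condition is printed in [1] as $F_a=\operatorname{sgn}(z_a)$, and is used in the proof there as $F_az_a>0$. The two differ only when $z_a=0$. If $F$ is fixed and matches only at such coordinates, consistency can fail (Appendix B). If $F$ is recomputed from a growing training sample, part (ii)(b) covers that case as well.

**Remark 2 (Resampling).** In [1], $W'$ is described only as a null sample obtained by resampling with replacement, and we have written out the usual pooled scheme. Part (i) uses only that the conditional law of $W'$ is unchanged when blocks of $W$ are swapped. Part (ii) uses only that $\widehat\Sigma\to\Sigma$ in probability. Each part holds for any other scheme with the corresponding property. For example, both hold for an independent i.i.d. null sample.

## 5 Conclusions

The two guarantees for DUAL follow from the two sides of the order statistic that defines its threshold. Sign selection adds little difficulty, since it can only decrease the bootstrap statistics and one correctly signed coordinate keeps the observed statistic large. As in [1], the power statement concerns a kernel set that does not change with $n$.

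# Appendix

## A Detailed Proofs

### A.1 Proof of Theorem 1

The power argument uses the following weak law, proved in Appendix A.2.

**Lemma 2.** *For every bounded measurable real function $g$ of two blocks,*
$$
\frac1N\sum_{i<j}g(w_i,w_j)\xrightarrow{p}\mathbb E\,g(w_1,w_2),\qquad
\frac1N\sum_{i<j}g(w'_i,w'_j)\xrightarrow{p}\iint g\,d\nu\,d\nu .
$$

*Proof of Theorem 1.* **Type-I error.** Draw one more independent uniform vector $\delta\in\{\pm1\}^n$, and swap the blocks $w_i$ with $\delta_i=-1$, keeping $W'$ and $F$. Swaps preserve the law of $W$ under $H_0$ and leave the pools unchanged. Hence the joint law of $(W,W',F)$, and with it the rejection probability, is unchanged. By (P1), the $B+1$ statistics become
$$
S(\delta),\ S(\delta\odot\epsilon^1),\ \dots,\ S(\delta\odot\epsilon^B).
$$
The arguments are i.i.d. uniform and independent of $(W,W',F)$, and $\hat\tau$ is a symmetric function of the list. So all $B+1$ statistics have the same probability of exceeding $\hat\tau$. By (2), this probability is at most $k/(B+1)\le\alpha$.

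**Power.** Lemma 2, applied entrywise, and $n^2/N\to2$ give $U\xrightarrow{p}\mu$ and $\widehat\Sigma\xrightarrow{p}\Sigma$. By continuity, $A\xrightarrow{p}\Sigma^{-1/2}$ and $AU\xrightarrow{p}z$.

In case (a), take the index $a$ from Assumption 1. In case (b), take any $a$ with $z_a\ne0$, which exists by (P2); the same convergence on the training sample gives $\Pr(F_az_a>0)\to1$. In both cases,
$$
\mathcal T^0/n^2\ \ge\ \big(F_a(AU)_a\big)_+^2\ \xrightarrow{p}\ z_a^2>0. \tag{5}
$$

For the threshold, $k\ge1$ gives $\alpha B<k+1\le2k$. Since $S(\epsilon)\le n^2\|A\|^2\|U(\epsilon)\|^2$, Eqn. (3) yields
$$
\hat\tau/n^2\ \le\ \frac{2\|A\|^2}{\alpha}\cdot\frac1B\sum_{b=1}^B\|U(\epsilon^b)\|^2 . \tag{6}
$$
The products $\epsilon^b_i\epsilon^b_j$ with $i<j$ are orthonormal and independent of $W$, so
$$
\mathbb E\|U(\epsilon^b)\|^2=\frac1{N^2}\sum_{i<j}\mathbb E\|\mathbf h(w_i,w_j)\|^2\le\frac{\sup\|\mathbf h\|^2}{N}.
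$$
By Markov's inequality, the average in (6) tends to zero in probability, whatever the sequence $B_n$. Thus $\hat\tau/n^2\xrightarrow{p}0$, and (5) gives $\Pr(\mathcal T^0>\hat\tau)\to1$. ∎

### A.2 Proof of Lemma 2

*Proof.* For either claim, subtract the asserted limit from $g$ and rescale, so that the limit is $0$ and $|g|\le1$. The second moment of the average is the mean of $N^2$ terms $\mathbb E[g_{ij}g_{lm}]$, where $g_{ij}$ is the summand with indices $i<j$. The pairs $\{i,j\}$ and $\{l,m\}$ intersect in a fraction $(2n-3)/N\le4/n$ of these terms. For $W$, all other terms vanish by independence.

For $W'$, each other term involves four distinct blocks, and so at most $16$ draws from the pools. A draw picks a uniform index in $\{1,\dots,n\}$, then one of the two eligible entries of that block of $W$ by a fair coin. Conditionally on any distinct values of these indices, the draws are independent and the four blocks are i.i.d. with law $\nu$, so $g_{ij}g_{lm}$ has conditional mean zero. The indices fail to be distinct with probability at most $\binom{16}2/n=120/n$.

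In both cases the second moment is at most $124/n$, and Markov's inequality finishes the proof. ∎

## B A Sign Match at a Zero Coordinate Does Not Suffice

This example supports Remark 1 and is not used in the proof of Theorem 1.

**Example 1.** Consider MMD on $\{-1,0,1\}$ with $\lambda=0$, $\mathbb P=(\frac18,\frac34,\frac18)$, $\mathbb Q=(\frac38,\frac14,\frac38)$, and
$$
\kappa_1(x,y)=4x^2y^2+xy,\qquad \kappa_2(x,y)=2x^2y^2+2xy .
$$
Both kernels are characteristic, because two moments determine a law on this space. For a block $(x,y)$, put $u=\sqrt2(x^2-y^2)$ and $v=x-y$. Then
$$
\mathbf h(w,\tilde w)=\Lambda\begin{pmatrix}u\tilde u\\ v\tilde v\end{pmatrix},\qquad \Lambda=\begin{pmatrix}2&1\\1&2\end{pmatrix}.
$$
Under $\nu$ we have $\mathbb Eu^2=\mathbb Ev^2=1$ and $\mathbb Euv=0$, so $\Sigma=2\Lambda^2$. Also $\mu=\Lambda(\frac12,0)^T$, so $z=(2^{-3/2},0)^T$. Fix $F=(-1,+1)^T$, which satisfies $F_2=\operatorname{sgn}(z_2)$. We show that the power has limit superior at most $1/2$.

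Let $r$ and $q$ be the first and second moments of the pool. Then $r=O_p(n^{-1/2})$ and $\sqrt n(q-\frac12)\xrightarrow{d}\mathcal N(0,\frac3{32})$. Let $s,t,e$ be the averages of $u^2,v^2,uv$ over $W'$. Given $W$, these are averages of bounded i.i.d. variables with respective means
$$
4q(1-q),\qquad 2(q-r^2),\qquad 2\sqrt2\,r(1-q).
$$
Hence $s,t\xrightarrow{p}1$ and $e=O_p(n^{-1/2})$. The conditional mean of $s-t$ is $-2(q-\frac12)+O_p(1/n)$, and the conditional variance of $u^2-v^2$ tends to $\frac52$ in probability. The central limit theorem, applied conditionally on $W$, gives
$$
\sqrt n\,(s-t)\xrightarrow{d}\mathcal N\big(0,\tfrac52+\tfrac38\big). \tag{7}
$$

For bounded numbers $\xi_i$ with average $\bar\xi$, we have $N^{-1}\sum_{i<j}\xi_i\xi_j=\bar\xi^{\,2}+O(1/n)$. Therefore
$$
U=\hat m\,(2,1)^T+O_p(1/n),\qquad \widehat\Sigma=2G+O_p(1/n),\qquad G=\Lambda\operatorname{diag}(s^2,t^2)\Lambda,
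$$
where $\hat m=N^{-1}\sum_{i<j}u(w_i)u(w_j)\xrightarrow{p}\frac12$. By the Cayley–Hamilton theorem, $G^{1/2}=(G+3stI)/\rho$ with $\rho=(5s^2+5t^2+6st)^{1/2}$. Since the inverse square root is smooth near $\Sigma$, it follows that
$$
AU=\frac{\hat m}{\sqrt2\,s\rho}\begin{pmatrix}2(s+t)\\ s-t\end{pmatrix}+O_p(1/n).
$$
By (7), with probability tending to $1/2$ the first coordinate is positive and the second is negative. On that event $\mathcal T^0=0$, and the test does not reject, whatever $\alpha$ and $B$ are.

This $F$ arises from (4) with positive probability. Take the training blocks $(1,-1),(1,-1),(0,0)$ and the resample $(1,0),(1,0),(-1,0)$. Up to positive factors,
$$
U_{tr}=\begin{pmatrix}1\\2\end{pmatrix},\qquad \widehat\Sigma_{tr}=\begin{pmatrix}43&20\\20&16\end{pmatrix},\qquad A_{tr}U_{tr}=\begin{pmatrix}12\sqrt2-24\\66+24\sqrt2\end{pmatrix},
$$
and the last vector has signs $(-1,+1)$.
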